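# A STAIRCASE LAW FOR FINDING THE EQUILIBRIUM OF A CONTRACTIVE FEEDBACK NETWORK

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines, to leading order, how many products with the weight matrix or its transpose are needed to find the equilibrium of a contractive feedback network of unrestricted size. All other computation is exact and free. Scale the weights by the largest slope of the neuron. Suppose that their squares sum to at most a fixed number $S$, and that the spectral norm is at most $1-\delta$. The best deterministic method reduces the residual by a factor $\epsilon$ in $(2+o(1))X/\log X$ products in the worst case, where

$$X=\log(1/\epsilon)+(\lceil S\rceil-1)\log(1/\delta)\to\infty .$$

Thus the constant in Atiya's sum-of-squares condition is exactly the largest one for which the cost is bounded independently of the stability margin. For fixed $S$, randomization can save at most a constant factor.

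## Introduction

A feedback network of the Hopfield type [2] delivers its output as an equilibrium state. The learning rules of Almeida [3], Pineda [4] and Atiya [1], like the later deep equilibrium models [5], need this state for every training example. In a large network the expensive operation is to pass a vector through the weight matrix. It is therefore of interest to know how many such passes are necessary.

Atiya [1] proved that the network has a unique and globally attracting equilibrium if $L^2\sum w_{ij}^2<1$, where $L$ is the largest slope of the neuron. As a stability test this is conservative, since a spectral norm bound $L\|W\|\le 1-\delta$ is enough [6]. Under either condition, plain iteration can take on the order of $\delta^{-1}\log(1/\epsilon)$ passes, and the margin $\delta$ can be arbitrarily small. We show that the sum of squares is the right quantity for the question of cost. Under Atiya's condition the dependence on $\delta$ can be removed altogether. For any larger constant it cannot be removed, and its coefficient rises by one step each time the constant passes an integer.

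For a contraction given as a black box, the optimal rate is geometric [7], and higher derivatives do not help [8]. For linear equations, Krylov methods converge superlinearly under a Frobenius norm bound [9]-[11], with a delay for each small outlying eigenvalue [12]. Lower bounds for linear equations go back at least to Nemirovsky [13]. Recent ones cover randomized methods, in terms of the condition number and the number of large outlying singular values [14].

The closest nonlinear work is that of Karmarkar, O'Carroll and Sidford [15] on matrix games with a known nonlinear term. They learn a low-rank model of the matrix and charge the learning to its Frobenius norm, an idea which we also use. Their bounds, for that different class of problems, are powers of the inverse accuracy or of the inverse regularization parameter. For the nonlinear network we know of no earlier bound that is both independent of the number of neurons and smaller than every power of $1/\delta$. This paper gives such a bound, valid from every starting state, together with a family of networks showing that its leading constant cannot be improved by deterministic methods.

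## The Feedback Network

Consider $n$ neurons governed by

$$\tau\frac{du}{dt}=Wf(u)-u+b,\qquad y=f(u),$$

where $b$ is the weighted input and $f$ acts on each coordinate. We assume that $f$ is differentiable and that $L=\max|f'|$ is positive and attained. The equilibrium output $y^*$ is the zero of the residual

$$R(y)=f(Wy+b)-y .$$

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The networks considered satisfy

$$L^2\sum_i\sum_j w_{ij}^2\le S,\qquad L\|W\|\le1-\delta. \qquad (1)$$

A method is given $f$, $b$, a starting state $y_0$ and the vector $Wy_0$. It learns more about $W$ only through *passes*, each of which returns $Wv$ or $W^Tv$ for a vector $v$ of its choice. Other computation is not counted. For $\delta,\epsilon\in(0,1/2]$, let $N(S,\delta,\epsilon)$ be the least number of passes with which a deterministic method can find a $y$ satisfying

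$$\|R(y)\|\le\epsilon\|R(y_0)\| \qquad (2)$$

for every $n$, $b$, $y_0$ and every $W$ obeying (1).

*Theorem 1:* Fix $S>0$, and put $p=\lceil S\rceil-1$ and $X=\log(1/\epsilon)+p\log(1/\delta)$. Then, uniformly in $\delta$ and $\epsilon$ as $X\to\infty$,

$$N(S,\delta,\epsilon)=(2+o(1))\frac{X}{\log X}.$$

For example, take the logistic neuron, for which $L=1/4$, and ask only that the residual be halved. If the bound on the sum of the squared weights is at most 16, an absolute constant number of passes is enough. If it lies in $(16,32]$, the number needed as $\delta\to0$ is asymptotic to $2\log(1/\delta)/\log\log(1/\delta)$. In $(32,48]$ it is twice that, and so on.

The next two Sections prove the two halves of the Theorem. In both we use the normalization

$$A=LW,\qquad z=y-y_0,\qquad \phi(v)=f(Wy_0+b+v/L)-y_0 .$$

The residual becomes $\phi(Az)-z$, and its initial norm is $R_0=\|\phi(0)\|$. The upper bounds use only the property $\|\phi(v)-\phi(v')\|\le\|v-v'\|$. They therefore hold for nonsmooth Lipschitz neurons as well.

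## The Subspace Method

Let $K$ be a subspace on which $A$ is known, and let $P$ be the orthogonal projector onto it. The map $z\mapsto P\phi(Az)$ is a contraction of $K$, and its fixed point $z_K$ can be found without further passes. The residual $r_K=\phi(Az_K)-z_K$ is orthogonal to $K$. Put

$$T=I-APA^T,\qquad D(K)=\det T=\det(I-PA^TAP).$$

Then $0\prec T\preceq I$ and $D(K)\ge D$, where $D=\det(I-A^TA)$.

*Lemma 1:* Let $q$ be a unit vector orthogonal to $K$. Put $K'=K+\mathrm{span}(q)$, $c=Aq$ and $\kappa=c^TT^{-1}c$. Then

$$\|r_{K'}\|^2D(K')\le\|r_K\|^2D(K).$$

If $q$ is parallel to $r_K$, the right side can be multiplied by $\kappa$.

*Proof:* Adding $q$ replaces $T$ by $T-cc^T$, so $D(K')=(1-\kappa)D(K)$. Write $r_K=\beta q+r_\perp$ with $r_\perp$ orthogonal to $K'$, and let $\Delta=z_{K'}-z_K\in K'$. Then

$$\phi(Az_{K'})-\phi(Az_K)=(\Delta-\beta q)+(r_{K'}-r_\perp).$$

The two terms on the right are orthogonal, and the left side has norm at most $\|A\Delta\|$. Let $G$ be the compression of $I-A^TA$ to $K'$. We obtain

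$$\|r_{K'}-r_\perp\|^2\le-\Delta^TG\Delta+2\beta q^T\Delta-\beta^2\le\beta^2(q^TG^{-1}q-1).$$

By Cramer's rule, $q^TG^{-1}q=D(K)/D(K')=1/(1-\kappa)$. Hence

$$\|r_{K'}\|\le\|r_\perp\|+|\beta|\sqrt{\kappa/(1-\kappa)} .$$

Schwarz's inequality gives $\|r_{K'}\|^2\le\|r_K\|^2/(1-\kappa)$, which is the first claim. Setting $r_\perp=0$ gives the second. ∎

For affine $\phi$, repeatedly adding the residual to $K$ is a Galerkin iteration of the kind introduced in [16]. The numbers $\|c\|^2$ sum to at most $\|A\|_F^2$, because the added vectors are orthonormal. If $\kappa$ were always comparable to $\|c\|^2$, the product of the $\kappa$'s would therefore fall very quickly. The difficulty is that $T$ may be nearly singular. We remove the troublesome directions by steps of the Golub-Kahan type [17], and show that these steps make a determinant fall just as quickly.

The method keeps a second subspace $U$ such that $A^TU\subseteq K$. Partition $T$ according to $U\oplus U^\perp$. Let $d$ be the determinant of its $U$ block, and let $I-F$ be the Schur complement of that block, acting on $U^\perp$. Both are known to the method, and

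$$0\preceq F\prec I,\qquad d\ge d\det(I-F)=D(K)\ge D. \qquad (3)$$

Initially $K=U=\{0\}$, $F=0$ and $d=1$. There are two operations.

*Adding* a unit vector $q\perp K$ costs one pass, which gives $c=Aq$. Since $A^TU\subseteq K$, we have $c\perp U$. Thus $d$ is unchanged, $F$ becomes $F+cc^T$, and the number in Lemma 1 is

$$\kappa=c^T(I-F)^{-1}c. \qquad (4)$$

*Closing* a unit vector $g\perp U$ is charged two passes. We compute $A^Tg$ and add the direction $q$ of $(I-P)A^Tg$, obtaining $c=Aq$. If $(I-P)A^Tg=0$, nothing is added and we put $c=0$. We then adjoin $g$ to $U$, which preserves $A^TU\subseteq K$. Let $\tilde F=F+cc^T$, and let $E$ be the projector onto the new $U^\perp$. One step of elimination shows that $d$ is multiplied by the pivot $s=1-g^T\tilde Fg\in(0,1]$, and that $F$ becomes

$$F'=E\tilde FE+s^{-1}(E\tilde Fg)(E\tilde Fg)^T. \qquad (5)$$

Both terms are positive semidefinite and $F'\prec I$, so the rank-one term has trace below 1. Every closing therefore satisfies

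$$\mathrm{tr}\,F'\le\mathrm{tr}\,F+\|c\|^2+1. \qquad (6)$$

The method has an integer parameter $J\ge0$. While $r_K\ne0$ it proceeds as follows.

* If $\|F\|\ge1/2$, close a unit eigenvector for the largest eigenvalue of $F$. We call this an *ordinary closing*.
* Otherwise add $q=r_K/\|r_K\|$. We call this a *residual step*. If it is one of the first $J$ residual steps and $c\ne0$, follow it by an *extra closing* of $c/\|c\|$.

The output is $z_K$. The method does not need to know $\delta$.

*Theorem 2:* Let $\|A\|<1$, $\|A\|_F^2\le S$ and $J=0$. If $k$ passes have been charged at the end of an operation, then

$$\|r_K\|\le\frac{R_0}{\det(I-A^TA)}\left(\frac{6S}{k}\right)^{k/2}.$$

*Proof:* We allow any $J$, for later use. Consider an ordinary closing, with $Fg=\theta g$ and $\theta\ge1/2$. Write $c=\alpha g+c'$ with $c'\perp g$. Then $s=1-\theta-\alpha^2$, and (5) becomes

$$F'=EFE+(1+\alpha^2/s)\,c'c'^T .$$

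Let $\nu$ be the trace of the last term, that is,

$$\nu=\|c'\|^2(1+\alpha^2/s)=\|c'\|^2(1-\theta)/s. \qquad (7)$$

Since $F'\prec I$, we have $0\le\nu<1$. From (7),

$$\nu(1-\theta)=\nu s+\nu\alpha^2\le\|c'\|^2+\alpha^2=\|c\|^2 .$$

This has two consequences. First,

$$\mathrm{tr}\,F'-\mathrm{tr}\,F=\nu-\theta=\nu(1-\theta)-\theta(1-\nu)\le\|c\|^2-\tfrac12(1-\nu). \qquad (8)$$

Second, $\nu^2s=\|c'\|^2\nu(1-\theta)\le\|c\|^4$, and so

$$\sqrt s=\nu\sqrt s+(1-\nu)\sqrt s\le\|c\|^2+(1-\nu). \qquad (9)$$

Over the whole run, $\sum\|c\|^2\le S$. The trace of $F$ starts at zero, is never negative, and rises by $\|c\|^2$ in a residual step. Using (6) and (8), we get

$$\sum_{\text{ordinary closings}}(1-\nu)\le2(S+J). \qquad (10)$$

Now assign one *factor* to each pass outside the extra closings. A residual step gets the factor $2\|c\|^2$. This is at least $\kappa$, by (4) and $\|F\|<1/2$. Each of the two passes of an ordinary closing gets the factor $\sqrt s$. By Lemma 1, $\|r_K\|^2D(K)$ is at most $R_0^2$ times the product of the factors of the first kind. Also, $d$ is at most the product of the factors of the second kind. With (3), this gives

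$$\|r_K\|^2D^2\le R_0^2\prod(\text{factors}). \qquad (11)$$

By (9) and (10),

$$\sum(\text{factors})\le2S+4(S+J)=6S+4J. \qquad (12)$$

When $J=0$ there are exactly $k$ factors, and the inequality of arithmetic and geometric means completes the proof. ∎

If $S$ is not an integer, then $D$ is at least a constant times $\delta^p$, and Theorem 2 gives the upper bound in Theorem 1. At an integer, and in particular at Atiya's value $S=1$, one more singular value can approach 1. It can do so only by leaving almost nothing for the remaining singular values. The extra closings take advantage of this.

*Theorem 3:* For each integer $p\ge0$ there are constants $C_p$ and $k_p$ with the following property. Suppose that $\|A\|_F^2\le p+1$ and $\|A\|\le1-\delta$, where $\delta>0$. Run the method with $J=p+5$ for as long as a budget of $k\ge k_p$ passes allows. Then

$$\|r_K\|\le\delta^{-p}(C_p/k)^{k/2}R_0 .$$

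For $p=0$, the output $y=y_0+z_K$ also satisfies $\|y-y^*\|\le2(C_0/k)^{k/2}R_0$.

*Proof:* Take $S=p+1$. We may assume that the final residual is not zero. Then at least $k-1$ passes were charged, and by Lemma 1 no residual step had $c=0$.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $A^TA$, followed by zeros, and let $\mu=1-\lambda_{p+1}$. Their sum is at most $p+1$, so $\lambda_{p+2}\le(p+1)\mu$. Hence

$$\lambda_1\cdots\lambda_J\le(p+1)^4\mu^4. \qquad (13)$$

Also $\lambda_i\le(p+1)/(p+2)$ for $i\ge p+2$, so that $1-\lambda_i\ge e^{-(p+2)\lambda_i}$ for these $i$. Hence

$$D\ge e^{-(p+1)(p+2)}\mu\,\delta^p. \qquad (14)$$

We claim that some set of at most $2J$ factors has product at most $2^J\lambda_1\cdots\lambda_J$. We use the following observation. Suppose that $g_1,\dots,g_J$ and $q_1,\dots,q_J$ are orthonormal systems with $g_i^TAq_j=0$ for $i<j$. The matrix $(g_i^TAq_j)$ is triangular, and its singular values do not exceed the corresponding ones of $A$. Therefore

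$$\prod_j(g_j^TAq_j)^2\le\lambda_1\cdots\lambda_J. \qquad (15)$$

Suppose first that at least $J$ residual steps were made. For the first $J$ of them take $g_j=c_j/\|c_j\|$. Each $g_j$ enters $U$ before the next residual step, so all later columns $c$ are orthogonal to it. Then (15) bounds $\prod\|c_j\|^2$ and proves the claim.

Otherwise there were at least $(k-1-3J)/2$ ordinary closings. By (10), at most $4(S+J)$ of them have $\nu<1/2$. At most $4S$ have $\|c\|^2>1/4$. If $k_p$ is large enough, we can choose $J$ ordinary closings with neither property. For these $c\neq0$, and (7) gives

$$s=\frac{\alpha^2\|c'\|^2}{\nu-\|c'\|^2}\le\alpha^2=(g^TAq)^2 .$$

Each closed vector is orthogonal to all later columns, so (15) applies again and proves the claim.

The number $k'$ of remaining factors lies between $k-1-4J$ and $k$. By (12), their product is at most $((6S+4J)/k')^{k'}$. This is at most $(C/k)^k$ for a constant $C$ depending only on $p$. Substituting into (11) and using (13) and (14), we obtain

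$$\|r_K\|\le\mu\,\delta^{-p}(C_p/k)^{k/2}R_0 .$$

The first assertion follows from $\mu\le1$. When $p=0$ we have $\mu=1-\|A\|^2$, and the contraction property gives $\|y-y^*\|\le\|r_K\|/(1-\|A\|)\le2\|r_K\|/\mu$. ∎

Condition (2) now holds as soon as $k\ge k_p$ and $\frac k2\log(k/C_p)\ge X$. This proves the upper bound in Theorem 1.

## The Hard Networks

The hard networks operate near the point of largest slope, where the neuron is almost linear.

*Lemma 2:* Suppose that a method achieves (2) with $k$ passes for all networks obeying (1), and let $\epsilon'>\epsilon$. Then, in every dimension and for any given unit vector $q_0$, $k$ products with $A$ or $A^T$ suffice to find a $w$ with

$$\|q_0-(I-A)w\|\le\epsilon'$$

whenever $\|A\|_F^2\le S$ and $\|A\|\le1-\delta$. For a randomized method the probability of success is preserved.

*Proof:* Changing the signs of $u$, $W$ and $b$ if necessary, assume that $f'(\bar u)=L$. Identify the space of the linear system with the orthogonal complement of the all-ones vector $\mathbf 1$ in $\mathbb R^n$, and put $A\mathbf 1=0$. For a small $\eta>0$, take

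$$W=A/L,\qquad y_0=f(\bar u)\mathbf 1,\qquad b=\bar u\mathbf 1+\eta q_0/L .$$

Then $Wy_0=0$, so the given data reveal nothing about $A$. Moreover $R_0\le\eta$, and

$$\phi(v)=\eta q_0+v+o(\|\eta q_0+v\|).$$

A successful output satisfies $\|z\|\le2R_0+(1-\delta)\|z\|$, and so $\|z\|\le2\eta/\delta$. Consequently $\|\eta q_0+Az-z\|\le\epsilon\eta+o(\eta)$, uniformly in $A$. Choose $\eta$ small enough, and let $w$ be the projection of $z/\eta$ onto $\mathbf 1^\perp$. ∎

We now construct a symmetric chain of units with weak links. Only $p$ units have a strong self-connection, and each of them uses less than one unit of the budget $S$. Each is followed by a stretch of about $2\log(1/\delta)/\log X$ units, which a method has to traverse almost without reducing the residual.

*Proof of the lower bound in Theorem 1:* Let $X$ be large, and put

$$a=X^{-1/2},\qquad m=\left\lfloor\frac{\log(1/\delta)}{\log X}\right\rfloor-p-2,\qquad l=\max\left\{0,\left\lfloor\frac{2\log(1/\epsilon)}{\log X}\right\rfloor-1\right\}.$$

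Form a sequence $s_0,\dots,s_M$ from $p$ copies of the block

$$\underbrace{a^2,\dots,a^2}_{m},\ a,\ \underbrace{1,\dots,1}_{m-1},$$

followed by $l+1$ ones. If $m<2$, omit the blocks. In either case

$$\frac{2X}{\log X}-2p(p+4)-2\le M\le\frac{2X}{\log X}. \qquad (16)$$

In particular $(M+1)a^2\to0$.

Let $H$ be the symmetric tridiagonal matrix, indexed by $0,\dots,M$, with off-diagonal entries $a$ and diagonal entries

$$h_0=1-s_0,\qquad h_j=1-s_j-a^2/s_{j-1}.$$

The pivots of $I-H$ are the $s_j$, so $I-H$ is positive definite. Define $\omega_0=1$ and $\omega_{j+1}=\omega_js_j/a$ for $j<M$. Substitution shows that

$$[(I-H)\omega]_j=0,\qquad j=0,\dots,M-1. \qquad (17)$$

Across a block, $\omega$ is multiplied $m$ times by $a$, once by 1, and $m-1$ times by $1/a$. Thus within the blocks $a^{m+p-1}\le\omega_j\le a$ for $j\ge1$. After the blocks, $\omega$ is multiplied $l$ times by $1/a$. By the choice of $l$, we have $\omega_j\le a/\epsilon$ for all $j\ge1$. For large $X$, therefore,

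$$\|\omega\|^2\le1+\frac{Ma^2}{\epsilon^2}\le\frac{3}{4\epsilon^2}. \qquad (18)$$

We next check the two constraints. At the first index of a block, $h_j$ is $1-a^2$ or $1-2a^2$. Every other $h_j$ is $0$, $-a^2$ or $-a$. Since $S>p$, for large $X$ we have

$$\|H\|_F^2\le p+3(M+1)a^2\le S .$$

By Gershgorin's theorem, all eigenvalues of $H$ are at least $-3a\ge-1/2$. If there are no blocks, they are also at most $1/2$. If there are blocks, the triangular factorization of $I-H$ gives

$$(I-H)^{-1}=\sum_j\frac{x_jx_j^T}{s_j},\qquad x_j=\frac{1}{\omega_j}(\omega_0,\dots,\omega_j,0,\dots,0)^T .$$

For $i\le j$ we have $\omega_i/\omega_j\le a^{-(m+p-1)}$. Using $s_j\ge a^2$ and $M+1\le a^{-2}$, we get

$$\mathrm{tr}\,(I-H)^{-1}\le(M+1)^2a^{-2(m+p)}\le X^{m+p+2}\le1/\delta .$$

Hence $\|H\|\le1-\delta$ in all cases.

Finally we hide the chain by the adaptive rotation argument of [13]. Suppose that a deterministic method for the linear system makes $k\le M-1$ queries $v_1,\dots,v_k$, and denote its output by $w=v_{k+1}$. Work in dimension $2M+1$. For $j=1,\dots,M$, choose a unit vector $q_j$ orthogonal to $q_0,\dots,q_{j-1}$ and to all $v_i$ with $i\le\min(j,k+1)$. Let $Q$ have the columns $q_0,\dots,q_M$, and put $A=A^T=QHQ^T$.

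The vector $Q^Tv_j$ is supported on $0,\dots,j-1$. As $H$ is tridiagonal, the answer $Av_j$ depends only on $q_0,\dots,q_j$. The choices can therefore be made while the method runs, and all answers agree with the final $A$.

Since $Q^Tw$ is supported on $0,\dots,M-1$, equation (17) gives

$$(Q\omega)^T\big(q_0-(I-A)w\big)=\omega_0-\omega^T(I-H)Q^Tw=1 .$$

By (18), the residual is at least $2\epsilon/\sqrt3$. Lemma 2 with $\epsilon'=1.1\epsilon$ now shows that $N(S,\delta,\epsilon)\ge M$, and (16) completes the proof of Theorem 1. ∎

The rotation argument requires a deterministic method. The following result, proved in the Appendix, shows that the threshold at $S=1$ and the order $X/\log X$ remain valid for randomized methods.

*Theorem 4:* Fix $S>0$. Let $Y=\log(1/\epsilon)$ if $S\le1$, and let $Y=\log(1/\epsilon)+\frac12\log(1/\delta)$ if $S>1$. A randomized method which achieves (2) with probability at least $2/3$ on every network obeying (1) needs at least $(2-o(1))Y/\log Y$ passes in the worst case, as $Y\to\infty$.

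## The General Network

In the general network of [1], feedback groups are joined without loops, and the sum-of-squares condition is imposed on each group. We can treat the groups in order, using the outputs already computed as inputs. By Theorem 3 with $p=0$, each group reduces its own residual by a factor $\epsilon$ in at most

$$(2+o(1))\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}$$

passes through its weight matrix. This number does not depend on the size of the group, or on how close learning has brought the weights to the constraint surface.

The same bound covers the backward step of the learning rule. That step solves $\xi=\Gamma(W^T\xi+e)$, where $\Gamma$ is the diagonal matrix of slopes and $e$ is the error gradient at the outputs of the group. This has the form $\xi=\phi(A^T\xi)$ with the 1-Lipschitz map $\phi(v)=\Gamma(v/L+e)$, so Theorems 2 and 3 apply to it.

## Conclusion

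The number of passes needed by deterministic methods to settle a contractive feedback network has been found to leading order, for every fixed bound on the sum of the squared weights. The margin enters with the integer coefficient $\lceil S\rceil-1$, which vanishes exactly up to Atiya's constant. The lower bound comes from symmetric networks in their linear range, while the upper bound holds for asymmetric and fully nonlinear ones. Neither feature therefore adds to the leading term.

The results count passes in exact arithmetic, and do not bound the work spent on the reduced equations, whose dimension is at most the number of passes. For $S>1$, the best leading constant for randomized methods is left open.

## Appendix

*Proof of Theorem 4:* We use the hidden random matrix technique (see [14], [18]). Fix $\gamma\in(0,2)$, and suppose that $k=\lfloor(2-\gamma)Y/\log Y\rfloor$ passes suffice for some large $Y$. Fix $\beta\in(0,1/4]$ with $4\beta^2\le S$, and also with $4\beta^2\le S-1$ if $S>1$. Let $n=4(k+1)$, and let $B$ be an $n\times n$ matrix of independent centered Gaussian entries with standard deviation $\beta/n$. With probability $1-o(1)$ we have $\|B\|_F\le2\beta\le1/2$. Let $e$ be a fixed unit vector.

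We first show that on this event the method finds, with probability at least $2/3$, a $w$ such that

$$\|e-(I-B)w\|\le18\exp(-Y). \qquad (A-1)$$

If $S\le1$ or $\delta>1/4$, this follows from Lemma 2 with $A=B$ and $\epsilon'=3\epsilon/2$. Otherwise take

$$A=\begin{pmatrix}1-3\delta&0\\ \sqrt\delta\,e&B\end{pmatrix},\qquad q_0=\begin{pmatrix}1\\0\end{pmatrix}.$$

Then $\|A\|_F^2\le1+4\beta^2\le S$. Also $\|A\|\le1-\delta$, because

$$\|A(x_0,x)\|^2\le\big((1-3\delta)^2+2\delta\big)x_0^2+\tfrac12\|x\|^2\le(1-\delta)^2(x_0^2+\|x\|^2).$$

Lemma 2 supplies a vector $(w_0,w')$ with residual at most $3\epsilon/2\le3/4$. The first coordinate of the residual gives $w_0\ge1/(12\delta)$. The other coordinates then show that $w=w'/(\sqrt\delta\,w_0)$ satisfies $(A-1)$. Each product with $A$ or $A^T$ needs one product with $B$ or $B^T$.

We now show that $(A-1)$ is unlikely. Fix the random choices of the method, count $w$ as a last query, and answer each query $v$ with both $Bv$ and $B^Tv$. We may assume that the queries $v_1,\dots,v_{k+1}$ are orthonormal and that $w$ lies in their span. Put

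$$V_j=\mathrm{span}(v_1,\dots,v_j),\qquad Z_j=(I-B)V_j,\qquad x_j=(I-B)v_j .$$

Computing in two ways the area spanned by $e$ and $x_j$ modulo $Z_{j-1}$, we obtain

$$\mathrm{dist}(e,Z_j)\,\mathrm{dist}(x_j,Z_{j-1})=\mathrm{dist}(e,Z_{j-1})\,\mathrm{dist}\big(x_j,Z_{j-1}+\mathrm{span}(e)\big). \qquad (A-2)$$

Given the earlier answers, the compression of $B$ to $V_{j-1}^\perp$ still has independent centered Gaussian entries of the same variance. The orthogonal complement of $V_j+Z_{j-1}+\mathrm{span}(e)$ is determined by those answers, and has dimension at least $n-2j\ge n/2$. The projection of $x_j$ onto it is therefore Gaussian, and has norm at least $\beta/(2\sqrt n)$ except with probability exponentially small in $n$. This is a lower bound for the last distance in $(A-2)$. Moreover $\mathrm{dist}(x_j,Z_{j-1})\le2$ when $\|B\|\le1$. Taking a union bound over $j$, we have with probability $1-o(1)$

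$$\|e-(I-B)w\|\ge\mathrm{dist}(e,Z_{k+1})\ge\left(\frac{\beta}{4\sqrt n}\right)^{k+1}=\exp\big(-(1-\gamma/2+o(1))Y\big).$$

For large $Y$ this contradicts $(A-1)$. ∎

## References

[1] A. Atiya, "Learning on a general network", Neural Information Processing Systems, 1987.

[2] J. Hopfield, "Neurons with graded response have collective computational properties like those of two-state neurons", Proc. Natl. Acad. Sci. USA, vol. 81, 1984.

[3] L. Almeida, "A learning rule for asynchronous perceptrons with feedback in a combinatorial environment", Proc. First Int. Conf. on Neural Networks, 1987.

[4] F. Pineda, "Generalization of back-propagation to recurrent neural networks", Phys. Rev. Lett., vol. 59, 1987.

[5] S. Bai, J. Z. Kolter, and V. Koltun, "Deep equilibrium models", NeurIPS, 2019.

[6] D. Kelly, "Stability in contractive nonlinear neural networks", IEEE Trans. Biomed. Eng., vol. 37, 1990.

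[7] J. Park and E. Ryu, "Exact optimal accelerated complexity for fixed-point iterations", ICML, 2022.

[8] U. Jang and E. Ryu, "Higher-order derivatives do not accelerate the computation of fixed points", arXiv:2607.05947, 2026.

[9] R. Winther, "Some superlinear convergence results for the conjugate gradient method", SIAM J. Numer. Anal., vol. 17, 1980.

[10] I. Moret, "A note on the superlinear convergence of GMRES", SIAM J. Numer. Anal., vol. 34, 1997.

[11] I. Kaporin, "Superlinear convergence in minimum residual iterations", Numer. Linear Algebra Appl., vol. 12, 2005.

[12] O. Axelsson and G. Lindskog, "On the rate of convergence of the preconditioned conjugate gradient method", Numer. Math., vol. 48, 1986.

[13] A. Nemirovsky, "Information-based complexity of linear operator equations", J. Complexity, vol. 8, 1992.

[14] M. Dereziński, E. Epperly, and R. Meyer, "The matrix-vector complexity of Ax = b", arXiv:2602.04842, 2026.

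[15] I. Karmarkar, L. O'Carroll, and A. Sidford, "Solving zero-sum games with fewer matrix-vector products", arXiv:2509.04426, 2025.

[16] Y. Saad, "Krylov subspace methods for solving large unsymmetric linear systems", Math. Comp., vol. 37, 1981.

[17] G. Golub and W. Kahan, "Calculating the singular values and pseudo-inverse of a matrix", SIAM J. Numer. Anal., vol. 2, 1965.

[18] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, "The gradient complexity of linear regression", COLT, 2020.
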